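# A Uniform Length Bound and a Sharp Threshold Condition for Two-Stage SOR on Symmetric Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson proved that accumulation points of the two-stage successive overrelaxation (TSOR) algorithm solve the symmetric positive semidefinite linear complementarity problem, provided the thresholds that select the free variables stay away from zero. Under the same hypotheses on the matrix and the splitting, we show that the iterates converge whenever a solution exists. The length of their path is at most a constant times the initial distance to the solution set. The constant is independent of the linear term, the thresholds and the numbers of inner sweeps, even when the inner systems are inconsistent. The limit is a solution if the thresholds have infinite sum. For nonincreasing thresholds this condition is sharp: every summable such sequence makes the Gauss–Seidel version fail on a positive definite problem in five variables.

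**Key Words:** SOR, linear complementarity problem, path length, jamming, linear convergence

**Abbreviated title:** Convergence of Two-Stage SOR

## 1. INTRODUCTION

The TSOR algorithm of [Thompson87], with journal version [Medhi94], starts with a few projected SOR sweeps. From then on it treats the variables above a threshold $\epsilon_i$ as free, applies $k_i$ unprojected sweeps to them, and performs an exact feasible line search. Theorem 3.1 of [Thompson87] says that every accumulation point is a solution when the matrix $M$ is symmetric positive semidefinite and $\epsilon_i\ge\bar\epsilon>0$. Its proof treats the number of inner sweeps as fixed. It gives no rate and does not show that an accumulation point exists.

More is known for projected SOR alone. The accumulation point theorem of [Mangasarian77] was strengthened to convergence of the whole sequence in [Luo & Tseng91]; see also [De Pierro & Iusem93]. Linear convergence was proved in [Luo & Tseng92], even for indefinite $M$ with objective bounded below. The underlying error bound also handles line search methods with uniformly bounded, uniformly positive definite scalings [Tseng & Yun09]. Accelerated splitting methods are analyzed in [Robinson et al.13] and [Sengar et al.26], but they return to a projected step in every outer iteration.

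These results do not cover TSOR with vanishing thresholds or unbounded $k_i$. Its second stage never projects the free variables, so steps can be cut short by the boundary, which invites the jamming studied in [Wolfe72]. Its inner systems can be inconsistent, so the directions can grow without bound as $k_i$ increases. Moreover, the Luo–Tseng error bound holds in a neighborhood that depends on the linear term $q$, and it does not give estimates uniform in $q$. Uniform path length bounds are known for gradient flow and gradient descent on convex functions [Manselli & Pucci91], [Gupta et al.21]. They rest on a monotonicity of Euclidean distances that SOR does not have.

We analyze TSOR without changing its steps. Let $M$ be symmetric positive semidefinite, and let the splitting satisfy Thompson's condition (2.2) below. For a solvable problem we prove
$$\sum_i\|z^{i+1}-z^i\|\le C\,\operatorname{dist}(z^0,\text{solution set}),$$
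with one constant $C$ for all $q$, all thresholds and all $k_i$. The limit is a solution if $\sum_i\epsilon_i=\infty$, and among nonincreasing thresholds this condition cannot be weakened. Convergence is eventually linear, with a factor independent of $q$ and $k_i$, for Thompson's thresholds and also for thresholds such as $\epsilon_i=1/i$. If there is no solution and $\sum_i\epsilon_i=\infty$, the algorithm yields a certificate of infeasibility, possibly in the limit. The constant $C$ comes partly from a compactness argument and may be very large.

The proof uses Hoffman's bound and the circuits of $M$. These are established tools for controlling the dependence on the data in linear programming; see [Cole et al.24] for first-order methods. The idea of replacing $q$ by a bounded vector with the same relevant signs is due to [Frank & Tardos87]. We use a version that also preserves angles approximately.

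Section 2 states the algorithm and decomposes its steps. Section 3 proves the convergence theorem. Section 4 treats the choice of parameters and gives limiting examples.

Our notation is as follows. The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $x_+$ is the componentwise positive part. Index sets used as subscripts select subvectors and submatrices. For $F\subseteq\{1,\dots,n\}$ we identify $\mathbb R^F$ with the vectors that vanish outside $F$. We put $N_F=\mathbb R^F\cap\ker M$ and write $P_F$ for the orthogonal projection onto $N_F$. In Sections 2 and 3, a *constant* is a positive number depending only on $M$ and the splitting data $\omega,E,K$. The letters $c$ and $C$ denote constants that may change from line to line.

## 2. TWO-STAGE SOR ALGORITHM

Let $M\in\mathbb R^{n\times n}$ be symmetric positive semidefinite and put $g(z)=Mz+q$. The linear complementarity problem (LCP) asks for $z\ge0$ with $g(z)\ge0$ and $z\cdot g(z)=0$. Its solutions are the solutions of
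$$\min_{z\ge0}\ f(z)=\tfrac12z\cdot Mz+q\cdot z. \tag{2.1}$$

Let $\omega>0$, let $E$ be a positive diagonal matrix, let $K\in\mathbb R^{n\times n}$, and put $B=(\omega E)^{-1}+K$. We assume that for some $\gamma>0$
$$y\cdot(B-M/2)y\ge\gamma\|y\|^2\qquad\text{for all }y. \tag{2.2}$$
This is condition (2.5) of [Thompson87]. It implies $y\cdot By\ge\gamma\|y\|^2$, which is condition (2.4) there.

**Algorithm 2.1 (TSOR).** Choose $z^0\ge0$ and an integer $l\ge1$. Stop whenever $z^i$ solves the LCP.

*Stage 1.* For $0\le i<l$, let
$$z^{i+1}=\big(z^i-\omega E(g(z^i)+K(z^{i+1}-z^i))\big)_+ .$$

*Stage 2.* For $i\ge l$, choose $\epsilon_i\ge0$ and an integer $k_i\ge1$. Let $F=\{j:z^i_j>\epsilon_i\}$ be the set of *free* indices, and let $I$ be its complement.

*Direction.* Starting from $p^0=z^i_F$, compute
$$p^{t+1}=p^t-B_{FF}^{-1}(M_{FF}p^t+M_{FI}z^i_I+q_F),\qquad 0\le t<k_i,$$
and put
$$d^i_F=p^{k_i}-z^i_F,\qquad d^i_I=\big(z^i_I-\omega E_{II}\,g_I(z^i)\big)_+-z^i_I .$$

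*Stepsize.* Let $z^{i+1}=z^i+\lambda_id^i$, where $\lambda_i$ minimizes $f(z^i+\lambda d^i)$ subject to $z^i+\lambda d^i\ge0$. If this problem is unbounded, stop and return $d^i$.

A first-stage step from $z$ to $z^+$ is equivalent to
$$z^+\ge0,\qquad w:=g(z)+B(z^+-z)\ge0,\qquad w\cdot z^+=0. \tag{2.3}$$
It is well defined because an LCP with a positive definite matrix has exactly one solution [Cottle et al.92].

We call a second-stage step *blocked* if it takes a free variable to zero. All other steps, including those of Stage 1, are *unblocked*. Clearly
$$\|z^{i+1}-z^i\|>\epsilon_i\qquad\text{if step $i$ is blocked.} \tag{2.4}$$

For $z\ge0$ define $r(z)=\min\{z,g(z)\}$ componentwise, and put
$$s(z)=\big(g(z)\cdot r(z)\big)^{1/2}.$$
Since $r_j^2\le g_jr_j\le g_j^2$, we have $\|r(z)\|\le s(z)$, and $s$ vanishes exactly at solutions. Also,
$$s(z)^2\le2w\cdot z+4\|g(z)-w\|^2\qquad\text{for all }z,w\ge0. \tag{2.5}$$
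Indeed, $g_jr_j\le2w_jz_j$ if $w_j\ge g_j/2>0$, and otherwise $|g_j|\le2|g_j-w_j|$.

The next theorem splits each step into a part controlled by $s$ and a drift in $\ker M$. The qualitative behavior of the inner iteration on singular systems is classical [Keller65], [Dax90]. We need estimates that are uniform in $q$ and $k_i$.

**Theorem 2.1.** *(Decomposition of a step) Let $M$ be symmetric positive semidefinite and let (2.2) hold. Every second-stage direction satisfies $g(z^i)\cdot d^i<0$. There is a constant $\theta\in(0,1]$ such that every step can be written as $z^{i+1}-z^i=a^i+v^i$, where $v^i\in N_F$ for some $F$ depending on $i$, and:*

*(a) $-q\cdot v^i\ge\theta\|P_Fq\|\,\|v^i\|$, and $v^i=0$ if $P_Fq=0$;*

*(b) $f(z^i)-f(z^{i+1})\ge\theta\big(s(z^i)\|a^i\|+\|P_Fq\|\,\|v^i\|\big)$;*

*(c) $f(z^i)-f(z^{i+1})\ge\theta s(z^i)^2$ if the step is unblocked.*

**Proof:** We drop the index $i$ and write $z^+=z^{i+1}$, $g=g(z)$ and $s=s(z)>0$.

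In Stage 1 take $a=z^+-z$, $v=0$ and $F=\emptyset$. By (2.3),
$$f(z)-f(z^+)=w\cdot z+a\cdot(B-M/2)a\ge w\cdot z+\gamma\|a\|^2 .$$
By (2.5), $s^2\le2w\cdot z+4\|Ba\|^2$. Hence the decrease is at least $c\max\{s^2,\|a\|^2\}$, which gives (b) and (c). Part (a) is trivial.

In Stage 2 let $F$ be the free set, $M'=M_{FF}$ and $B'=B_{FF}$. Semidefiniteness gives $\ker M'=N_F$. Put $\nu=P_Fq$, and note that $\nu=P_Fg_F$. For $b\in\mathbb R^F$ define
$$x^0(b)=0,\qquad x^{t+1}(b)=x^t(b)-B'^{-1}(M'x^t(b)+b).$$
These vectors are linear in $b$, and $d_F=x^k(g_F)$.

Let $\varphi_b(x)=b\cdot x+\frac12x\cdot M'x$. For any $x\in\mathbb R^F$ and $\Delta=-B'^{-1}(M'x+b)$,
$$\varphi_b(x)-\varphi_b(x+\Delta)=\Delta\cdot(B'-M'/2)\Delta\ge\gamma\|B\|^{-2}\|M'x+b\|^2. \tag{2.6}$$
Summing over the sweeps gives
$$-b\cdot x^k(b)\ge-\varphi_b(x^k(b))\ge c\sum_{t<k}\|M'x^t(b)+b\|^2 .$$
For both $b=g_F$ and $b=\nu$, each vector in this sum has projection $\nu$ on $N_F$. Therefore
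$$-g_F\cdot d_F\ge c\max\{\|g_F\|^2,k\|\nu\|^2\},\qquad-\nu\cdot x^k(\nu)\ge ck\|\nu\|^2. \tag{2.7}$$

Put $|x|=(x\cdot M'x)^{1/2}$ and $Wx=x-B'^{-1}M'x$. The seminorms $|x|$, $\|M'x\|$ and $\|x-P_Fx\|$ on $\mathbb R^F$ are equivalent, uniformly over the finitely many sets $F$. So (2.6) with $b=0$ gives $|Wx|\le\kappa|x|$ for a constant $\kappa<1$.

Write $g_F-\nu=M'y$, so that $|y|\le C\|g_F\|$. Then $x^t(M'y)+y=W^ty$, and the $t$-th increment of this sequence has norm at most $C\kappa^t\|g_F\|$. Thus
$$\|x^k(g_F-\nu)\|\le C\|g_F\| .$$
Next, $x^{t+1}(\nu)=Wx^t(\nu)-B'^{-1}\nu$ gives $|x^t(\nu)|\le C\|\nu\|$ for all $t$. Each increment of this sequence therefore has norm at most $C\|\nu\|$. With $\hat v=P_Fx^k(\nu)$ and $\hat a=d-\hat v$, we obtain
$$\|\hat v\|\le Ck\|\nu\|,\qquad\|\hat a\|\le C\|g_F\|+\|d_I\|. \tag{2.8}$$
By (2.7) and (2.8),
$$-q\cdot\hat v=-\nu\cdot x^k(\nu)\ge c\|\nu\|\,\|\hat v\|. \tag{2.9}$$

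For $j\in I$ we have $d_j=-\min\{z_j,\omega E_{jj}g_j\}$, so $-g_jd_j\ge c\max\{d_j^2,g_jr_j\}$. For $j\in F$ we use $g_j^2\ge g_jr_j$. Together with (2.7) and (2.8), this shows that $G=-g\cdot d$ satisfies
$$G\ge c\max\{s^2,\ \|\hat a\|^2,\ \|\nu\|\,\|\hat v\|\}>0. \tag{2.10}$$

Since $d\cdot Md=\hat a\cdot M\hat a\le CG$, the unconstrained minimizing stepsize $\lambda^*=G/(d\cdot Md)$ lies in $[c,\infty]$. Small positive stepsizes are feasible. Hence the chosen stepsize satisfies $0<\lambda\le\lambda^*$, and
$$f(z)-f(z^+)\ge\lambda G/2 .$$
Take $a=\lambda\hat a$ and $v=\lambda\hat v$. Then (2.8)–(2.10) give (a) and (b).

Finally, suppose that the step is unblocked and $\lambda<\lambda^*$. Then the step is limited by a variable in $I$. Since $z_I+d_I\ge0$, this forces $\lambda\ge1$. So every unblocked step has $\lambda\ge\min\{1,\lambda^*\}\ge c$, which gives (c). ∎

## 3. CONVERGENCE OF TSOR

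The hypotheses of Theorem 2.1 remain in force. The main theorem rests on three lemmas, which use two classical facts.

First, the distance from a point to a nonempty polyhedron $\{x:Ax\le b\}$ is bounded by the norm of its constraint violation times a number depending only on $A$ [Hoffman52]. Apply this to the intersection of $\ker M$ with a box containing $0$. We obtain a constant $H$ such that for every $h\in\mathbb R^n$ there is an $x$ with
$$Mx=0,\qquad x_j\text{ between }0\text{ and }h_j\text{ for all }j,\qquad\|h-x\|\le H\|Mh\|. \tag{3.1}$$

Second, call $\xi$ a *circuit* if it is a nonzero vector of $\ker M$ with minimal support and $\|\xi\|_1=1$. If $F$ is its support, then $N_F$ is the line through $\xi$. We say that $\xi$ *conforms* to $x$ if $\xi_jx_j>0$ whenever $\xi_j\ne0$. Every $x\in\ker M$ is a nonnegative combination of circuits conforming to $x$ [Rockafellar69]. The coefficients necessarily sum to $\|x\|_1$.

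Let $\mathcal R$ be the set of nonzero values of $|q\cdot\xi|$ over all circuits $\xi$. It has at most $2^n$ elements. Define
$$\sigma=\min\mathcal R\quad(\sigma=\infty\text{ if }\mathcal R=\emptyset),\qquad\rho(t)=\max\big(\{0\}\cup(\mathcal R\cap[0,t])\big).$$
If $P_Fq\ne0$, then decomposing $P_Fq$ gives a circuit $\xi\in N_F$ with $q\cdot\xi\ne0$. Hence
$$P_Fq\ne0\quad\Longrightarrow\quad\|P_Fq\|\ge\sigma. \tag{3.2}$$
The number $\sigma$ can be arbitrarily small as $q$ varies. The length bound will use only the cardinality of $\mathcal R$.

**Lemma 3.1.** *There is a constant $C_1$ such that for all $y,z\ge0$, with $s=s(y)$,*
$$f(y)-f(z)\le s^2+s\|z-y\|, \tag{3.3}$$
$$f(y)-f(z)\le C_1s^2+\sqrt n\,\rho(s)\|z-y\|. \tag{3.4}$$

**Proof:** Put $h=z-y$, $g=g(y)$, $r=r(y)$ and $w=g-r\ge0$. If $w_j>0$ then $r_j=y_j$, so $w\cdot y=w\cdot r\le s^2$. We have
$$f(y)-f(z)=-g\cdot h-\tfrac12h\cdot Mh,\qquad-g\cdot h=-r\cdot h+w\cdot y-w\cdot z .$$
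This proves (3.3).

Define $\tilde h_j=\max\{h_j,0\}$ if $w_j>0$, and $\tilde h_j=h_j$ otherwise. Since $h\ge-y$, we have $0\le\tilde h_j-h_j\le y_j=r_j$ when $w_j>0$. In particular $\|\tilde h-h\|\le s$. Let $x$ be given by (3.1) for $\tilde h$. Then $\|x\|_1\le\|h\|_1$, and
$$\|h-x\|\le C\big(s+(h\cdot Mh)^{1/2}\big),\qquad w\cdot(x-h)\le w\cdot(\tilde h-h)\le s^2 .$$
Since $g\cdot x=q\cdot x$, it follows that
$$\begin{aligned}f(y)-f(z)&=-q\cdot x+r\cdot(x-h)+w\cdot(x-h)-\tfrac12h\cdot Mh\\&\le-q\cdot x+Cs^2+Cs\,(h\cdot Mh)^{1/2}-\tfrac12h\cdot Mh\\&\le-q\cdot x+C_1s^2 .\end{aligned}$$

Let $\xi$ be a circuit conforming to $x$. It is nonnegative on the support of $w$, so
$$-q\cdot\xi=-g\cdot\xi\le-r\cdot\xi\le s .$$
By the definition of $\rho$, this implies $-q\cdot\xi\le\rho(s)$. Decomposing $x$ into such circuits gives $-q\cdot x\le\rho(s)\|x\|_1\le\sqrt n\,\rho(s)\|h\|$. ∎

A long drift may decrease $f$ very little. We therefore measure the drift with a different linear function.

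**Lemma 3.2.** *There is a constant $C_2$ such that, for every solution $z^*$ and all iterates $z^m,z^{m'}$ with $m\le m'$,*
$$\sum_{m\le i<m'}\|v^i\|\le C_2\Big(\|z^m-z^*\|+\sum_{m\le i<m'}\|a^i\|\Big).$$

**Proof:** For $y\in\mathbb R^n$ put $\pi_F(y)=P_Fy/\|P_Fy\|$, with $\pi_F(y)=0$ if $P_Fy=0$. As $y$ varies, the tuples $(\pi_F(y))_F$ form a bounded subset of a finite-dimensional space. This subset is totally bounded. Hence there is a finite set $Q\subset\mathbb R^n$, depending only on $M$ and $\theta$, such that each $q$ has a representative $\tilde q\in Q$ with
$$\|\pi_F(\tilde q)-\pi_F(q)\|\le\theta/2\qquad\text{for all }F. \tag{3.5}$$
Positive scaling does not change $\pi_F$. So we may assume that, for each member of $Q$, every nonzero projection on a space $N_F$ has norm at least $2/\theta$. Since $Q$ is finite, $\|\tilde q\|\le C$.

Suppose that $v^i\ne0$, and let $F$ be its index set. Then $P_Fq\ne0$, so $P_F\tilde q\ne0$ by (3.5). Theorem 2.1(a) gives
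$$-\tilde q\cdot v^i=-\|P_F\tilde q\|\,\pi_F(\tilde q)\cdot v^i\ge\|P_F\tilde q\|(\theta-\theta/2)\|v^i\|\ge\|v^i\|. \tag{3.6}$$
If $F$ is the support of a circuit $\xi$, then $N_F$ is a line, and (3.5) forces $\pi_F(\tilde q)=\pi_F(q)$. Thus $\tilde q\cdot\xi$ and $q\cdot\xi$ have the same sign.

Let $u=\sum_{m\le i<m'}v^i$ and $h=z^{m'}-z^*$, and let $\Lambda$ be the quantity in parentheses in the lemma. Then $\|h-u\|\le\Lambda$ and $Mu=0$, so $\|Mh\|\le\|M\|\Lambda$. The vector $x$ given by (3.1) for $h$ therefore satisfies $\|x-u\|\le C\Lambda$.

Let $\xi$ be a circuit conforming to $x$. If $\xi_j<0$, then $h_j<0$, so $z_j^*>0$ and $g_j(z^*)=0$. Hence $q\cdot\xi=g(z^*)\cdot\xi\ge0$, and so $\tilde q\cdot\xi\ge0$. It follows that $\tilde q\cdot x\ge0$. By (3.6),
$$\sum_{m\le i<m'}\|v^i\|\le-\tilde q\cdot u\le\tilde q\cdot(x-u)\le C\Lambda .\qquad∎$$

From now on we write $s_i=s(z^i)$.

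**Lemma 3.3.** *For every solution $z^*$,*
$$\sum_{i\ge1}\|z^{i+1}-z^i\|\le C\big(\|z^1-z^*\|+s_1\big).$$

**Proof:** Fix an iterate $z^T$ and divide the steps $1\le i<T$ into consecutive *epochs*. An epoch starting at $z^m$ has *level* $S=s_m>0$. It ends at the first later iterate $z^{m'}$ with $s_{m'}\le S/2$ or $m'=T$. Thus each level is at most half the preceding one.

For any run of consecutive steps starting at $z^m$, put
$$A=\sum\|a^i\|,\qquad L=\sum(\|a^i\|+\|v^i\|),\qquad R_m=\|z^m-z^*\|+s_m .$$
With $C_3=1+C_2$, Lemma 3.2 gives
$$L\le C_3(R_m+A). \tag{3.7}$$
Every step of an epoch has $s_i>S/2$. So for a single epoch, Theorem 2.1(b) gives
$$\tfrac12\theta SA\le f(z^m)-f(z^{m'}). \tag{3.8}$$

Let $\eta=\theta/(4\sqrt n\,C_3)$, and call an epoch *critical* if $\rho(S)>\eta S$. A given element of $\mathcal R$ lies in $(\eta S,S]$ for at most $1+\log_2(1/\eta)$ levels. Hence the number of critical epochs is at most the constant
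$$J=2^n\big(1+\log_2(1/\eta)\big).$$

For a critical epoch, combine (3.8) with $f(z^{m'})\ge f(z^*)$ and (3.3). This gives $A\le2R_m/\theta$, so $L\le CR_m$ by (3.7).

For a noncritical epoch, (3.8) and (3.4) give
$$A\le\frac2\theta\big(C_1S+\sqrt n\,\eta L\big)=\frac{2C_1}\theta S+\frac L{2C_3}.$$
Sum this over a maximal run of noncritical epochs starting at $z^m$. Their levels sum to at most $2s_m$, so the totals for the run satisfy $A\le4C_1s_m/\theta+L/(2C_3)$. Now apply (3.7) to the whole run. It gives $L\le2C_3(1+4C_1/\theta)R_m$.

We have divided the steps into at most $2J+1$ pieces, each a critical epoch or a maximal noncritical run. For one constant $C_4$, a piece starting at $z^m$ has length at most $C_4R_m$. Since the levels decrease, the next piece starts at an iterate $z^{m'}$ with $R_{m'}\le(1+C_4)R_m$. The total length is therefore at most $(1+C_4)^{2J+1}R_1$, for every $T$. ∎

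We can now prove the main result. A *certificate of infeasibility* is a vector $v\ge0$ with $Mv=0$ and $q\cdot v<0$. Such a vector shows that $g(z)\ge0$ is impossible.

**Theorem 3.1.** *(TSOR convergence) Let $M$ be symmetric positive semidefinite and let (2.2) hold. There are $C>0$ and $\mu\in(0,1)$, depending only on $M,\omega,E,K$, such that the following holds for all $q$, $z^0\ge0$, $l\ge1$, $\epsilon_i\ge0$ and $k_i\ge1$.*

*In (a)–(c) suppose that the LCP is solvable. Let $D$ be the distance from $z^0$ to the solution set, let $f^*$ be the minimum in (2.1), and put $e_i=f(z^i)-f^*$.*

*(a) We have*
$$\sum_{i\ge0}\|z^{i+1}-z^i\|\le CD .$$
*Thus the algorithm either stops at a solution or generates an infinite sequence converging to a point $\bar z$. Parts (b) and (c) concern the second case.*

*(b) The thresholds of the blocked steps sum to at most $CD$. If $m_i$ of the first $i\ge1$ steps are unblocked, then $e_i\le CD^2/m_i$. If $\sum_i\epsilon_i=\infty$, then $\bar z$ solves the LCP.*

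*(c) Suppose that the thresholds are positive, that $\sum_i\epsilon_i=\infty$, and that either $\inf_i\epsilon_i>0$ or $\liminf_i\epsilon_{i+1}/\epsilon_i\ge1$. Then only finitely many steps are blocked, and for all large $i$*
$$e_{i+1}\le\mu e_i,\qquad\|z^i-\bar z\|\le C\sqrt{e_i}.$$

*(d) Suppose that the LCP has no solution and $\sum_i\epsilon_i=\infty$. Then either the algorithm stops and returns a certificate of infeasibility, or $\|z^i\|\to\infty$ and every accumulation point of $z^i/\|z^i\|$ is such a certificate.*

**Proof:** (a) Let $z^*$ be the solution nearest to $z^0$, and let $w$ be the vector in (2.3) for the first step. Complementarity gives $(z^1-z^*)\cdot(w-g(z^*))\le0$. Also
$$w-g(z^*)=B(z^1-z^*)+(M-B)(z^0-z^*).$$
Hence $\gamma\|z^1-z^*\|\le\|M-B\|D$, and so $\|z^1-z^0\|\le CD$. Applying (2.5) at $z^1$ gives
$$s_1\le2\|(M-B)(z^1-z^0)\|\le CD .$$
Lemma 3.3 now proves the length bound. No line search is unbounded, since $f\ge f^*$ on the feasible set.

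(b) The first assertion follows from (a) and (2.4). By (3.3), (a) and the bound on $s_1$, for $i\ge1$ we have
$$e_i\le e_1\le CD^2,\qquad e_i\le s_i^2+CDs_i .$$
Use the first inequality when $s_i\ge D$ and the second when $s_i<D$. In both cases $e_i\le CDs_i$. By Theorem 2.1(c), an unblocked step $i\ge1$ therefore satisfies $e_i-e_{i+1}\ge ce_i^2/D^2$, so
$$1/e_{i+1}\ge1/e_i+c/D^2 .$$
Blocked steps do not increase $e_i$, and $1/e_1\ge c/D^2$. Thus $e_i\le CD^2/m_i$. If $\sum_i\epsilon_i=\infty$, the first assertion shows that infinitely many steps are unblocked. Then $e_i\to0$, and $\bar z$ is a solution.

(c) We use the usual Łojasiewicz argument, as in [Absil et al.05]. Put $\delta_i=\sqrt{e_i}$. By (b), $\delta_i\le\sigma$ for all large $i$, and we consider only such $i$.

If $s_i<\sigma$, then $\rho(s_i)=0$ and (3.4) gives $e_i\le C_1s_i^2$. If $s_i\ge\sigma$, then $s_i\ge\delta_i$. So $s_i\ge c\delta_i$ in both cases. By Theorem 2.1(c), there is a constant $\mu<1$ with
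$$e_{i+1}\le\mu e_i\qquad\text{if step $i$ is unblocked and }\delta_i\le\sigma. \tag{3.9}$$
For every step under consideration, Theorem 2.1(a),(b) and (3.2) give $e_i-e_{i+1}\ge c\delta_i\|z^{i+1}-z^i\|$. Since $e_i-e_{i+1}\le2\delta_i(\delta_i-\delta_{i+1})$, there is a constant $C_5$ with
$$\|z^{i+1}-z^i\|\le C_5(\delta_i-\delta_{i+1}). \tag{3.10}$$
Summation gives $\|z^i-\bar z\|\le C_5\delta_i$.

By (2.4) and (3.10), step $i$ is unblocked whenever
$$C_5\delta_i\le\epsilon_i. \tag{3.11}$$
It remains to prove (3.11) for all large $i$. This is immediate if $\inf_i\epsilon_i>0$.

In the other case, suppose first that (3.11) fails for all large $i$. Then each late step decreases $\delta_i$ by at least $(1-\sqrt\mu)\epsilon_i/C_5$. This follows from (2.4) and (3.10) for blocked steps, and from (3.9) for unblocked ones. It contradicts $\sum_i\epsilon_i=\infty$, so (3.11) holds infinitely often. For large $i$ we also have $\epsilon_{i+1}\ge\sqrt\mu\,\epsilon_i$. By (3.9), inequality (3.11) then passes from $i$ to $i+1$.

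(d) If the algorithm stops, its last line search is unbounded. Since $g(z^i)\cdot d^i<0$, this means that $d^i\ge0$ and $d^i\cdot Md^i=0$. Hence $Md^i=0$ and $q\cdot d^i=g(z^i)\cdot d^i<0$.

Suppose that it does not stop. For positive semidefinite $M$, the LCP is solvable whenever some $z\ge0$ has $g(z)\ge0$ [Cottle et al.92]. So $q$ has a positive distance $\underline s$ from the closed polyhedral cone $\{w-Mz:w,z\ge0\}$. With $w=g(z)-r(z)\ge0$ we have $r(z)=q-(w-Mz)$. Thus $s(z)\ge\|r(z)\|\ge\underline s$ for all $z\ge0$.

Put $\tau=\theta\min\{\underline s,\sigma\}>0$. Theorem 2.1 and (3.2) give
$$f(z^i)-f(z^{i+1})\ge\tau\|z^{i+1}-z^i\| .$$
So a blocked step decreases $f$ by at least $\tau\epsilon_i$, while an unblocked step decreases it by at least $\theta\underline s^2$. Therefore $f(z^i)\to-\infty$ and $\|z^i\|\to\infty$. Summation also gives
$$\tfrac12z^i\cdot Mz^i+q\cdot z^i\le f(z^0)-\tau\|z^i-z^0\| .$$
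Let $v\ge0$ be an accumulation point of $z^i/\|z^i\|$. Dividing by $\|z^i\|^2$ gives $v\cdot Mv\le0$, so $Mv=0$. Dropping the quadratic term and dividing by $\|z^i\|$ gives $q\cdot v\le-\tau$. ∎

For point SOR with Thompson's thresholds, the theorem takes the following form.

**Corollary 3.1.** *Let $M$ be symmetric positive semidefinite with positive diagonal. Let $E^{-1}$ be its diagonal part, let $K$ be its strictly lower triangular part, and let $0<\omega<2$. Suppose that the LCP is solvable and $\epsilon_i\ge\bar\epsilon>0$. Then, for arbitrary $k_i\ge1$, TSOR stops at a solution or converges R-linearly to one, and*
$$e_i\le\frac{CD^2}{i-CD/\bar\epsilon}\qquad\text{for }i>CD/\bar\epsilon .$$
*If $M$ is positive definite, then also $e_i\le CD^2\mu^{\,i-CD/\bar\epsilon}$ for all $i\ge1$. Here $C$ and $\mu<1$ depend only on $M$ and $\omega$.*

**Proof:** The symmetric part of $B-M/2$ is $(1/\omega-1/2)E^{-1}$, so (2.2) holds. At most $CD/\bar\epsilon$ steps are blocked, and Theorem 3.1 gives the first assertions. If $M$ is positive definite, then $\sigma=\infty$, so (3.9) holds at every unblocked step. ∎

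## 4. CHOICE OF PARAMETERS AND EXAMPLES

An implementation must choose $k_i$ and $\epsilon_i$. By Theorem 3.1, convergence places no restriction on $k_i$, although $k_i$ determines the cost of a step.

The thresholds may depend on the iterates. For instance, the rule $\epsilon_i=\min\{1,\|r(z^i)\|\}$, of the type used in [Bertsekas82], leads to a solution of every solvable problem covered by the theorem. Indeed, the iterates converge by part (a). If their limit were not a solution, the thresholds would have infinite sum, contradicting part (b).

For prescribed nonincreasing thresholds, we now show that an infinite sum is necessary. We use the *Gauss–Seidel splitting*, which is the splitting of Corollary 3.1 with $\omega=1$. In our example three variables take turns blocking the line search, and the total progress is controlled by the sum of the thresholds. We first study these three variables alone.

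Let $(\alpha_1,\alpha_2,\alpha_3)=(1,\frac43,\frac32)$, let $\zeta>0$, and let $\epsilon_0\ge\epsilon_1\ge\dots\ge0$. Consider steps $u^{i+1}=u^i+\lambda_id^i$ in $\mathbb R^3_+$, where $\lambda_i$ is the largest feasible stepsize and
$$d^i_j\in[-1,-1+\zeta]\ \text{ if }u^i_j>\epsilon_i,\qquad d^i_j\in[\alpha_j,\alpha_j+\zeta]\ \text{ if }u^i_j\le\epsilon_i. \tag{4.1}$$
Call $u^i$ *admissible* if it has a zero component and a component greater than $\epsilon_i$.

**Lemma 4.1.** *There are absolute constants $\zeta\in(0,\frac1{12}]$ and $C_0\ge1$ with the following property. If $u^0,\dots,u^T$ is such a sequence and $u^0$ is admissible, then every $u^i$ is admissible and*
$$\sum_{i<T}\lambda_i\le C_0\Big(\|u^0\|_1+\sum_{i<T}\epsilon_i\Big).$$

**Proof:** If $u^i$ is admissible, then $\epsilon_i<\lambda_i<\infty$. A falling component reaches zero, and the component that was zero rises to at least $\lambda_i>\epsilon_{i+1}$. So $u^{i+1}$ is admissible.

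Put $S_i=\|u^i\|_1$. There are three cases.

(i) Two components exceed $\epsilon_i$. Then $S_i-S_{i+1}\ge(\frac12-3\zeta)\lambda_i\ge\lambda_i/4$.

(ii) Exactly one component exceeds $\epsilon_i$, and its value $a$ satisfies $\zeta a\le\epsilon_i$. Then $\lambda_i\le2\epsilon_i/\zeta$ and $S_{i+1}\le S_i+3\lambda_i$.

(iii) Exactly one component exceeds $\epsilon_i$, and its value $a$ satisfies $\epsilon_i<\zeta a$. After division by $a$, the state is within $\zeta$ of a coordinate vector in the maximum norm, and all later thresholds are below $\zeta$.

To treat (iii), consider the limiting process with $\zeta=0$ and zero thresholds. Up to scaling, its orbits from the three coordinate axes are
$$\begin{aligned}&(18,0,0)\to(0,24,27)\to(24,0,3)\to(21,4,0)\to(17,0,6)\to(11,8,0)\to(3,0,12),\\&(0,12,0)\to(12,0,18)\to(0,16,6)\to(6,10,0)\to(0,4,9)\to(4,0,5),\\&(0,0,18)\to(18,24,0)\to(0,6,27)\to(6,0,21)\to(0,8,15)\to(8,0,7).\end{aligned}$$
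The stepsizes sum to $63$, $40$ and $56$, each at most $\frac72$ times the initial $1$-norm. The final $1$-norm is at most $\frac56$ of the initial one.

Every listed state after the first has two distinct positive components. So under small perturbations the same components fall, the same component reaches zero, and the states vary continuously. We can therefore fix $\zeta$ so small that, in case (iii), the corresponding five or six steps have total stepsize at most $4a$ and end with $1$-norm at most $0.9a$.

Now group the steps from left to right. A group is one step in cases (i) and (ii), and the five or six steps just described in case (iii). Since $S_i\ge a$ in case (iii), each complete group from $i$ to $i'$ satisfies
$$\sum_{i\le t<i'}\lambda_t\le40(S_i-S_{i'})+242\,\epsilon_i/\zeta .$$
A final incomplete group starting at $i$ has total stepsize at most $4S_i$. Summing proves the lemma with $C_0=242/\zeta$. ∎

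**Theorem 4.1.** *(Necessity of an infinite sum) For each $l\ge1$ there are a symmetric positive definite $M\in\mathbb R^{5\times5}$, vectors $\hat q$ and $\hat z\ge0$, and a number $\epsilon^*>0$ with the following property. Let $t>0$, and run TSOR with the Gauss–Seidel splitting, $l$ first-stage steps, $q=t\hat q$, $z^0=t\hat z$, any $k_i\ge1$, and any nonincreasing thresholds $\epsilon_i\ge0$. Then for every $T\ge l$,*
$$\sum_{i=l}^T\epsilon_i\le\epsilon^*t\quad\Longrightarrow\quad f(z^T)-f^*\ge t^2/8 .$$
*In particular, if the thresholds are summable and $t$ is large enough, the iterates converge to a point that is not a solution.*

**Proof:** Multiplying $q$, $z^0$ and the thresholds by $t$ multiplies all iterates by $t$ and their objective values by $t^2$. So we take $t=1$.

*The problem.* Take $\zeta$ and $C_0$ from Lemma 4.1, and put $b=1-\zeta/2$ and $\alpha'_j=\alpha_j+\zeta/2$. Write $z=(1+x,u_1,u_2,u_3,1+y)$. For parameters $\chi,\eta,\delta\in(0,1)$, let $(\tau_1,\tau_2,\tau_3)=(\delta,-1,-1)$ and
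$$\ell_j(x,y)=-b+(\alpha'_j+b)x+\chi(\tau_j-\alpha'_j)y .$$
Define $M$ and $\hat q$ by requiring that $f$ differ by an additive constant from
$$\Phi=\tfrac12(x^2-2\chi xy+y^2)+\frac\eta2\sum_{j=1}^3\big(u_j-\ell_j(x,y)\big)^2 .$$
Then $M$ is positive definite.

An unprojected Gauss–Seidel sweep minimizes $\Phi$ in $x,u_1,u_2,u_3,y$, in that order. It replaces $u_j$ by $\ell_j(x,y)$. The updates of $x$ and $y$ are affine, with coefficients that extend continuously to $(\chi,\eta,\delta)\in[0,1]^3$. At $\eta=0$ they are $x\leftarrow\chi y$ and $y\leftarrow\chi x$.

*The second stage.* For $0<R<\frac1{10}$ let
$$U=\{z:\ |x-1|\le R,\ |y|\le R,\ 0\le u_j\le R\text{ for }j=1,2,3\}.$$
Suppose that $\chi,\eta,\delta\le R$. Consider a second-stage step from $z\in U$ in which some $u_j$ is free. The threshold is then below $R$, so the first and last variables are also free. Below, $o(1)$ refers to $R\to0$ and is uniform in all other choices.

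At $\chi=\eta=0$, one inner sweep sends $x$ and $y$ to $0$ and each free $u_j$ to $-b$, whatever its input. It leaves the other $u_j$ unchanged. By continuity, for small $R$ a sweep maps the cube $[-2,2]^5$ in the coordinates $(x,u,y)$ into itself, and its free outputs are within $o(1)$ of these values. The same is therefore true after any number of sweeps.

It follows that, uniformly in $k_i$, the direction has components $-1+o(1)$ for $x$, $o(1)$ for $y$, and $-b+o(1)$ for each free $u_j$. For each other $u_j$ its component is $\ell_j(x,y)_+-u_j=\alpha'_j+o(1)$. Hence
$$g(z)\cdot d=-1+o(1),\qquad d\cdot Md=1+o(1).$$
The unconstrained minimizing stepsize is thus $1+o(1)$. A free $u_j$ reaches zero at a stepsize at most $2R$, before the first or last variable does. Also, $\Phi=\frac12+o(1)$ on $U$, whereas $\Phi=o(1)$ at the feasible point $x=y=0$, $u=0$.

We can therefore fix $R$ so that $f-f^*\ge\frac18$ on $U$, and every such step has $\|d\|_\infty\le2$ and moves $u$ according to (4.1), with the largest stepsize that keeps $u\ge0$.

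*The first stage.* Put $\chi=R/4$, $\delta=R/(12C_0)$ and $\epsilon^*=\delta/2$. Let $\hat z$ have $x=0$, $u=0$ and $y=\chi^{1-2l}$. With the limiting updates at $\eta=0$, the $m$-th projected sweep produces $x=\chi^{2m-2l}$ and $y=\chi^{2m-2l+1}$. In sweep $l$ the variables $u_j$ are therefore updated at $(x,y)=(1,1/\chi)$, where $\ell_j=\tau_j$. That sweep ends at $x=1$, $u=(\delta,0,0)$, $y=\chi$.

By continuity, and because $\tau_2,\tau_3<0$, we can fix $\eta\in(0,R]$ so that the actual iterate $z^l$ satisfies
$$|x-1|\le R/2,\qquad|y|\le R/2,\qquad\delta/2<u_1<2\delta,\qquad u_2=u_3=0 .$$

*Conclusion.* Suppose that $\sum_{i=l}^T\epsilon_i\le\epsilon^*$. Then $z^l\in U$ and $u^l$ is admissible. Let $l<i\le T$, and assume that $z^l,\dots,z^{i-1}$ lie in $U$ and have admissible $u$-parts. Lemma 4.1 applies to these steps. It shows that $u^i$ is admissible and
$$\|z^i-z^l\|_\infty\le2C_0(2\delta+\delta/2)<R/2 .$$
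Hence $z^i\in U$. By induction $z^T\in U$, so $f(z^T)-f^*\ge\frac18$. The last assertion follows from Theorem 3.1(a). ∎

We close with four observations.

(1) Fix $l$ and a nonincreasing sequence of thresholds. By Theorems 3.1 and 4.1, Gauss–Seidel TSOR reaches or converges to a solution of every solvable symmetric positive semidefinite LCP with positive diagonal, from every $z^0\ge0$, if and only if $\sum_i\epsilon_i=\infty$.

(2) The term $D/\bar\epsilon$ in Corollary 3.1 has the right order. In Theorem 4.1, $D$ is proportional to $t$ and $e_0$ is proportional to $t^2$. With a constant threshold $\bar\epsilon$, reducing the objective gap by a certain fixed factor therefore takes a number of steps at least proportional to $D/\bar\epsilon$.

(3) The order $1/m_i$ in Theorem 3.1(b) cannot be improved uniformly in $q$, so the onset of linear convergence must depend on $q$. Take the Gauss–Seidel splitting, $l=1$, $\epsilon_i=1$, and
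$$M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad q=(\delta,\delta),\qquad z^0=(1,1),\qquad\delta>0 .$$
The only solution is $0$, and no step is blocked. The two components of $z^i$, $i\ge1$, are $1-i\delta$ and $1-(i+1)\delta$ in some order, as long as these are positive. For a given $i$, the choice $\delta=1/(4i)$ gives $e_i\ge1/(4i)=D^2/(8i)$.

(4) Without semidefiniteness the second stage can stall, even if $f$ is coercive on the orthant. Take the Gauss–Seidel splitting, threshold $\frac12$, two inner sweeps, and
$$M=\begin{pmatrix}1&2&0\\2&1&3\\0&3&2\end{pmatrix},\qquad q=(-2,-2,-5),\qquad z=(1,1,0).$$
Then $g(z)=(1,1,-2)$ and $d=(-3,5,1)$, so $g(z)\cdot d=0$ and $d\cdot Md=6$. The line search returns $z$, which is not a solution.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005) Convergence of the Iterates of Descent Methods for Analytic Cost Functions, SIAM J. Optimization, 16, 531–547.

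Bertsekas, D. P. (1982) Projected Newton Methods for Optimization Problems with Simple Constraints, SIAM J. Control and Optimization, 20, 221–246.

Cole, R., Hertrich, C., Tao, Y. and Végh, L. A. (2024) A First Order Method for Linear Programming Parameterized by Circuit Imbalance, arXiv:2311.01959.

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992) The Linear Complementarity Problem, Academic Press, Boston.

Dax, A. (1990) The Convergence of Linear Stationary Iterative Processes for Solving Singular Unstructured Systems of Linear Equations, SIAM Review, 32, 611–635.

De Pierro, A. R. and Iusem, A. N. (1993) Convergence Properties of Iterative Methods for Symmetric Positive Semidefinite Linear Complementarity Problems, Mathematics of Operations Research, 18, 317–333.

Frank, A. and Tardos, É. (1987) An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization, Combinatorica, 7, 49–65.

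Gupta, C., Balakrishnan, S. and Ramdas, A. (2021) Path Length Bounds for Gradient Descent and Flow, J. Machine Learning Research, 22; arXiv:1908.01089.

Hoffman, A. J. (1952) On Approximate Solutions of Systems of Linear Inequalities, J. Research of the National Bureau of Standards, 49, 263–265.

Keller, H. B. (1965) On the Solution of Singular and Semidefinite Linear Systems by Iteration, SIAM J. Numerical Analysis, 2, 281–290.

Luo, Z.-Q. and Tseng, P. (1991) On the Convergence of a Matrix Splitting Algorithm for the Symmetric Monotone Linear Complementarity Problem, SIAM J. Control and Optimization, 29, 1037–1060.

Luo, Z.-Q. and Tseng, P. (1992) Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, SIAM J. Optimization, 2, 43–54.

Mangasarian, O. L. (1977) Solution of Symmetric Linear Complementarity Problems by Iterative Methods, J. Optimization Theory and Applications, 22, 465–485.

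Manselli, P. and Pucci, C. (1991) Maximum Length of Steepest Descent Curves for Quasi-Convex Functions, Geometriae Dedicata, 38, 211–227.

Medhi, K. T. (1994) A Two-Stage Successive Overrelaxation Algorithm for Solving the Symmetric Linear Complementarity Problem, Mathematical Programming, 65, 365–380.

Robinson, D. P., Feng, L., Nocedal, J. and Pang, J.-S. (2013) Subspace Accelerated Matrix Splitting Algorithms for Asymmetric and Symmetric Linear Complementarity Problems, SIAM J. Optimization, 23, 1371–1397.

Rockafellar, R. T. (1969) The Elementary Vectors of a Subspace of $R^N$. *In* "Combinatorial Mathematics and Its Applications" (Bose, Dowling, eds.), 104–127. University of North Carolina Press.

Sengar, A. K. S., Kumar, B. and Deepmala (2026) Safeguarded Spectral Acceleration of Projected Splitting Methods for Linear Complementarity Problems, arXiv:2612.14507.

Thompson, K. M. (1987) A Two-Stage Successive Overrelaxation Algorithm for Solving the Linear Complementarity Problem, Computer Sciences Technical Report #706, University of Wisconsin–Madison.

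Tseng, P. and Yun, S. (2009) A Coordinate Gradient Descent Method for Nonsmooth Separable Minimization, Mathematical Programming, 117, 387–423.

Wolfe, P. (1972) On the Convergence of Gradient Methods under Constraint, IBM J. Research and Development, 16, 407–411.
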